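# Block preconditioners for nonsymmetric double and multiple saddle point systems: exact eigenvalue regions and worst-case GMRES convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beik and Benzi gave eigenvalue bounds for one block diagonal and two block triangular preconditioners for symmetric double saddle point systems. We replace symmetry by a sector condition of half-angle $\varphi<\pi/2$ on the diagonal blocks, and we allow $N\ge2$ constraint blocks in arrow form. For exactly applied preconditioners we find the set of all possible eigenvalues in terms of $N$, $\varphi$, and a constant $\gamma$ that measures the independence of the constraints. We then classify the worst-case behavior of GMRES, in a natural weighted norm and over all block sizes, for fixed $N$, fixed $\varphi>0$, and small $\gamma$. Either the iteration count grows like an explicit power of $1/\gamma$, or GMRES can stagnate arbitrarily long. The transition occurs at $\varphi=5\pi/12$ for the block diagonal preconditioner with arbitrary stabilization blocks, and at $\varphi=\pi/N$ for the triangular preconditioner that retains the coupling between constraints.

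**Key words.** saddle point problems, block preconditioners, field of values, GMRES

**AMS subject classifications.** 65F08, 65F10, 15A60

## 1. Introduction

We study preconditioners for real linear systems with coefficient matrix

$$
\mathscr A=\begin{bmatrix}A&B^T\\ B&-D\end{bmatrix},\qquad
B=\begin{bmatrix}B_1\\ \vdots\\ B_N\end{bmatrix},\qquad D=\operatorname{diag}(D_1,\dots,D_N),\qquad N\ge2. \tag{1.1}
$$

Write $H(X)=(X+X^*)/2$. Fix $0\le\varphi<\pi/2$, let $\Omega=\{\rho e^{i\alpha}:\rho\ge0,\ |\alpha|\le\varphi\}$, and call $X$ *sectorial* if $v^*Xv\in\Omega$ for all complex $v$. Our standing assumptions are that $A$ and the $D_j$ are sectorial and that $H(A)$ is positive definite. The symmetric case is $\varphi=0$. Every matrix with positive definite symmetric part is sectorial for some $\varphi$.

For $N=2$, $D_1=0$, and $\varphi=0$, (1.1) is the double saddle point matrix of Beik and Benzi [1]. It occurs in mixed-hybrid finite elements and in liquid crystal models; see [4] for further applications. Nonsymmetric leading blocks appear, for example, when a flow model includes convection [2].

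Let $S=D+BA^{-1}B^T$. Let $\Delta$ and $U$ be its block diagonal and strictly block upper triangular parts. The three preconditioners whose eigenvalues are bounded in [1] are

$$
\mathscr P_D=\begin{bmatrix}A&0\\0&\Delta\end{bmatrix},\qquad
\mathscr P_T=\begin{bmatrix}A&B^T\\0&-\Delta\end{bmatrix},\qquad
\hat{\mathscr P}_T=\begin{bmatrix}A&B^T\\0&-(\Delta+U)\end{bmatrix}. \tag{1.2}
$$

In the setting of [1], Theorem 4.1 there places the eigenvalues for $\mathscr P_D$ in $(-1,0)\cup[1,2)$ when $D=0$. Theorems 4.4, 4.7, and 4.8 place those for the triangular preconditioners in $(0,2)$. No GMRES bound is derived for these preconditioners; see [1, Remark 4.9].

Bradley and Greif [4] and Bergamaschi and Bergamaschi [3] have extended the block diagonal analysis to inexact blocks, in [3] for all $N$. Both analyses require symmetry. Nonsymmetric $2\times2$ block systems are studied in [6, 13]. The closest result for sectorial matrices is due to Li and Sze [8]. In our notation, it gives the optimal eigenvalue regions for the two triangular preconditioners when $N=2$ and only $\varphi$ is prescribed. Those regions touch the origin, so they yield no linear convergence rate.

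We prescribe in addition a constant $\gamma>0$ with $H(S)\succeq\gamma H(\Delta)$. Theorem 3.1 gives the exact set of possible eigenvalues for each preconditioner and all $N,\varphi,\gamma$. Theorem 4.2 shows that, for $\varphi>0$, this set determines the worst-case convergence factor of GMRES in the norm (4.1). Theorems 4.3 and 4.6 then give the following classification for fixed $N$, fixed $\varphi>0$, and sufficiently small $\gamma$.

| Preconditioner | Convergent range | Exponent $\nu$ | Arbitrarily long stagnation |
|---|---|---|---|
| $\mathscr P_D$, $D=0$ | all $\varphi$ | $\pi/(2\pi-4\varphi)$ | never |
| $\mathscr P_D$, general $D$ | $\varphi<5\pi/12$ | $\pi/(2\pi-4\varphi)$ | $\varphi\ge5\pi/12$ |
| $\mathscr P_T$ | all $\varphi$ | $\pi/(2\pi-4\varphi)$ | never |
| $\hat{\mathscr P}_T$ | $\varphi\le\pi/N$ | $\pi/(\pi+2\pi/N-4\varphi)$ | $\varphi>\pi/N$ |

In the convergent range, the worst-case number of steps needed to reach a relative residual $\tau\le\gamma$ is $\Theta(\gamma^{-\nu}\log(1/\tau))$. The worst case is taken over all block sizes. As in the analysis of [1], the preconditioners are applied exactly.

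Section 2 treats solvability and defines the problem class. Section 3 determines the eigenvalue regions, section 4 analyzes GMRES, and section 5 concludes.

## 2. Solvability and the problem class

We write $X\succ0$ and $X\succeq0$ for Hermitian positive definite and semidefinite matrices.

**Proposition 2.1.** *The matrices $S-D$ and $S$ are sectorial. The matrix $\mathscr A$ is nonsingular if and only if $H(S)\succ0$, and then the preconditioners (1.2) are nonsingular.*

*Proof.* With $x=A^{-1}B^Tv$ we have $v^*(S-D)v=\overline{x^*Ax}\in\Omega$. Since $\Omega$ is a convex cone, $S$ is sectorial too.

The matrix $\mathscr A$ is nonsingular exactly when $S$ is. If $H(S)\succ0$, then $S$ and its diagonal blocks are nonsingular. Suppose instead that $H(S)v=0$ with $v\ne0$, and put $K=(S-S^*)/(2i)$. Then $v^*Sv=0$, so the quadratic form of $\tan\varphi\,H(S)-K\succeq0$ vanishes at $v$. Hence $Kv=0$ and $Sv=0$. □

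For $0<\gamma\le1$, let $\mathcal C(N,\varphi,\gamma)$ be the class of nonsingular systems (1.1), of any block sizes, that satisfy the standing assumptions and

$$
H(S)\succeq\gamma H(\Delta). \tag{2.1}
$$

By Proposition 2.1, nonsingularity implies (2.1) for some $\gamma>0$. For $N=2$ and $D=0$ the best constant is $1-\cos\theta$, where $\theta$ is the smallest angle between $\operatorname{range}(B_1^T)$ and $\operatorname{range}(B_2^T)$ in the inner product given by $H(A^{-1})$. For symmetric $A$ this is the number $\gamma_*$ of [1, Theorem 4.1].

**Remark 2.2.** Our examples will be complex, with $B^*$ in place of $B^T$. Replacing each entry $a+ib$ by $\left[\begin{smallmatrix}a&-b\\ b&a\end{smallmatrix}\right]$ makes them real. This operation respects products and adjoints, preserves sectoriality and (2.1), and retains all eigenvalues.

For $\lambda\ne1$, the leading block of $\mathscr A-\lambda\mathscr P$ is $(1-\lambda)A$. Its Schur complement is $-Z(\lambda)/(1-\lambda)$ for $\mathscr P_D$ and $-Z(\lambda)$ for the other two preconditioners, where

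$$
Z(\lambda)=\begin{cases}
S-\lambda D-\lambda(\lambda-1)\Delta&\text{for }\mathscr P_D,\\
S-\lambda\Delta&\text{for }\mathscr P_T,\\
S-\lambda(\Delta+U)&\text{for }\hat{\mathscr P}_T.
\end{cases} \tag{2.2}
$$

Thus $\lambda\ne1$ is an eigenvalue of $\mathscr P^{-1}\mathscr A$ exactly when $Z(\lambda)$ is singular.

We also need an observation that is classical in the geometry of polynomials [9].

**Lemma 2.3.** (a) *If nonzero numbers $c_j$ lie in a sector with vertex $0$ and opening less than $\pi-2\varphi$, then $\sum c_ju_j\ne0$ for all $u_j\in\Omega$ that are not all zero.*

(b) *If $c\ne0$ and $|\arg c|\ge\pi-2\varphi$, then $ce^{i\alpha}+|c|e^{-i\alpha}=0$ for some $\alpha\in[-\varphi,\varphi]$.*

*Proof.* In (a), the nonzero terms lie in one open half-plane bounded by a line through $0$. In (b), take $\alpha=-\frac12\arg(-c)$. □

## 3. Eigenvalue regions

### 3.1. An arbitrary number of constraint blocks

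For $s=(s_0,\dots,s_{N-1})\in\mathbb C^N$ put

$$
\delta=\frac1N\sum_l s_l,\qquad q_s(z)=\sum_l s_l\,\frac{z^N-1}{z-\zeta^l},\qquad \zeta=e^{2\pi i/N}.
$$

The polynomial $q_s$ has coefficient $N\delta$ at its highest power $z^{N-1}$. Define the compact convex set

$$
\mathcal T_\gamma=\{(s,d):\ d\in\Omega,\ \operatorname{Re}\delta=1,\ \text{and }s_l-d\in\Omega,\ \operatorname{Re}s_l\ge\gamma\text{ for all }l\}.
$$

With $(s,d)$ ranging over $\mathcal T_\gamma$, let

$$
\Lambda_D=\{1\}\cup\{\lambda:\ s_0=\lambda d+\lambda(\lambda-1)\delta\}, \tag{3.1}
$$

$$
\Lambda_T=\{\lambda:\ s_0=\lambda\delta\},\qquad
\hat\Lambda_T=\{1-z^N:\ q_s(z)=0\}. \tag{3.2}
$$

Let $\Lambda_D^0$ be the set (3.1) under the restriction $d=0$. This restriction does not change the sets (3.2). All four sets are compact and contain $1$, and for $\gamma>0$ they omit $0$. We also use these definitions for $\gamma=0$.

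To test whether $\lambda\in\hat\Lambda_T$, we may use any $N$th root $z$ of $1-\lambda$. Indeed, replacing $z$ by $\zeta z$ amounts to a cyclic shift of $s$.

**Theorem 3.1.** *Let $N\ge2$, $0\le\varphi<\pi/2$, and $0<\gamma\le1$. The unions over $\mathcal C(N,\varphi,\gamma)$ of the spectra of $\mathscr P_D^{-1}\mathscr A$, $\mathscr P_T^{-1}\mathscr A$, and $\hat{\mathscr P}_T^{-1}\mathscr A$ are exactly $\Lambda_D$, $\Lambda_T$, and $\hat\Lambda_T$. Over the subclass with $D=0$ they are exactly $\Lambda_D^0$, $\Lambda_T$, and $\hat\Lambda_T$.*

*Proof.* **Step I: inclusion.** Let $x=(x_1;\dots;x_N)$ satisfy $x^*H(\Delta)x=1$. Set

$$
x^{(l)}=(\zeta^{-lj}x_j)_{j=1}^N,\qquad s_l=(x^{(l)})^*Sx^{(l)},\qquad d=x^*Dx .
$$

Block diagonal quadratic forms take the same value at $x$ and at $x^{(l)}$. Averaging over $l$ gives $\delta=x^*\Delta x$. By Proposition 2.1 and (2.1), $(s,d)\in\mathcal T_\gamma$.

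Now let $\lambda\ne1$ and $Z(\lambda)v=0$ with $v\ne0$. For $\mathscr P_D$ and $\mathscr P_T$, take $x$ to be $v$ normalized. Then $x^*Z(\lambda)x=0$ is the equation that defines $\Lambda_D$ or $\Lambda_T$.

For $\hat{\mathscr P}_T$, write $1-\lambda=z^N$. The $j$th block row of $Z(\lambda)v=0$ is

$$
\sum_{k<j}S_{jk}v_k+z^N\sum_{k\ge j}S_{jk}v_k=0 .
$$

Put $x_k=z^kv_k$, scale $v$ so that $x$ is normalized, and multiply the row by $z^{j-1}$. If $[m]\in\{0,\dots,N-1\}$ denotes the residue of $m$ modulo $N$, the result is

$$
\sum_k z^{[j-k-1]}S_{jk}x_k=0,\qquad j=1,\dots,N. \tag{3.3}
$$

On the other hand,

$$
s_l=\sum_{j,k}\zeta^{l(j-k)}x_j^*S_{jk}x_k,\qquad
\frac{z^N-1}{z-\zeta^l}=\sum_{m=0}^{N-1}z^m\zeta^{-l(m+1)} .
$$

Multiplying these and summing over $l$ gives

$$
q_s(z)=N\sum_{j,k}z^{[j-k-1]}x_j^*S_{jk}x_k, \tag{3.4}
$$

which vanishes by (3.3).

**Step II: attainment.** Given $(s,d)\in\mathcal T_\gamma$, write $s_l-d=\rho_le^{i\alpha_l}$ with $\rho_l\ge0$ and $|\alpha_l|\le\varphi$. Let $F_{jl}=\zeta^{-jl}/\sqrt N$ and take

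$$
A=\operatorname{diag}(e^{-i\alpha_l}),\qquad B=F\operatorname{diag}(\sqrt{\rho_l}),\qquad D=dI,
$$

with each row of $B$ forming one block. Then $S=F\operatorname{diag}(s_l)F^*$ is circulant, $\Delta=\delta I$, and (2.1) holds.

The vector $x=(1;\dots;1)/\sqrt N$ satisfies $Sx=s_0x$. This settles $\mathscr P_D$ and $\mathscr P_T$ for $\lambda\ne1$.

Applied to this $x$, Step I returns the given $s$. Since $S$ is circulant, the left side of (3.3) does not depend on $j$. By (3.4) it vanishes when $q_s(z)=0$. Hence $Z(1-z^N)$ is singular for $\hat{\mathscr P}_T$ at every root $z\ne0$.

Finally, $1$ is an eigenvalue in all cases if $\ker B\ne\{0\}$, which is arranged by adding one decoupled unknown to $A$. The examples have $D=0$ when $d=0$, and Remark 2.2 makes them real. □

Averaging over a cyclic group to reach a circulant matrix is used in a related way by Pratapsi, Gouveia, Novo, and Galvão [11]. They show that cyclic products of inner products of $N$ unit vectors fill the $N$th power of a regular polygon. That set is $1-\hat\Lambda_T$ in the limiting case $\varphi=\gamma=0$.

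With $u_l=s_l-d\in\Omega$ and $t=\lambda(1-\lambda)$, the equation in (3.1) takes the useful form

$$
(N+t)u_0+t\sum_{l\ge1}u_l+N(1-\lambda^2)d=0. \tag{3.5}
$$

### 3.2. The double saddle point case

For $N=2$ the parameters can be eliminated. Put

$$
W=\left\{\rho e^{i\psi}:\ |\psi|\le2\varphi,\ \ \frac1{R(\psi)}\le\rho\le R(\psi)\right\},\qquad
R(\psi)=\frac{2-\gamma}{\gamma}\cdot\frac{\cos(\varphi-|\psi|)}{\cos\varphi}.
$$

Let $L[a,b]$ be the closed lens of points from which the segment $[a,b]$ is seen under an angle of at least $\pi-2\varphi$.

**Corollary 3.2.** *Let $N=2$ and $0<\gamma\le1$. Then*

$$
\Lambda_T=\Big\{\frac{2w}{1+w}:w\in W\Big\},\qquad
\hat\Lambda_T=\Big\{\frac{4w}{(1+w)^2}:w\in W\Big\},
$$

$$
\Lambda_D^0=\{1\}\cup\{\lambda:\lambda(\lambda-1)\in\Lambda_T\},\qquad
\Lambda_D\subset L[-1,0]\cup L[1,2].
$$

*The last inclusion is an equality for $\gamma=0$.*

*Proof.* With $w=s_0/s_1$ we have $s_0/\delta=2w/(1+w)$, and the root of $q_s$ is $(1-w)/(1+w)$. So the first three formulas follow once we show that $w$ ranges over $W$.

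Let $\alpha=\arg s_0$ and $\psi=\arg w$. By symmetry take $\psi\in[0,2\varphi]$. Then

$$
|w|=\frac{\operatorname{Re}s_0}{\operatorname{Re}s_1}\,(\cos\psi+\sin\psi\tan\alpha),\qquad \psi-\varphi\le\alpha\le\varphi .
$$

The first factor ranges from $\gamma/(2-\gamma)$ to its reciprocal. Independently, the second ranges from $\cos\varphi/\cos(\varphi-\psi)$ to its reciprocal. This gives $W$.

For $\Lambda_D$, let $\operatorname{Im}\lambda\ge0$ and $\lambda\notin\{-1,0,1,2\}$. Dividing (3.5) by $1-\lambda^2$ gives

$$
c_0u_0+c_1u_1+2d=0,\qquad c_0=\frac{\lambda-2}{\lambda-1},\quad c_1=\frac{\lambda}{\lambda+1}.
$$

The arguments of $c_0$ and $c_1$ lie in $[0,\pi]$. They are the angles under which $[1,2]$ and $[-1,0]$ are seen from $\lambda$. Lemma 2.3(a) now gives the inclusion.

Conversely, if $\arg c_j\ge\pi-2\varphi$, Lemma 2.3(b) provides the solution $u_j=2e^{i\alpha}$, $u_{1-j}=0$, $d=|c_j|e^{-i\alpha}$. Normalizing it so that $\operatorname{Re}\delta=1$, we obtain

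$$
\arg c_j\ge\pi-2\varphi\quad\text{and}\quad\gamma\le\frac{|c_j|}{1+|c_j|}\quad\Longrightarrow\quad\lambda\in\Lambda_D. \tag{3.6}
$$

Since $\Lambda_D$ is closed, equality follows for $\gamma=0$. □

As $\gamma\to0$, the sets $\Lambda_T$ and $\hat\Lambda_T$ grow to the regions given by [8].

**Remark 3.3.** For $\varphi=0$ the corollary gives $\Lambda_T=[\gamma,2-\gamma]$ and $\hat\Lambda_T=[\gamma(2-\gamma),1]$, in agreement with the theory of two-cyclic matrices [14]. Two statements in the preprint version of [1] need correction here. Take $A=I_2$, $B_1=(1,0)$, $B_2=(t,\sqrt{1-t^2})$, $D_1=0$, and $D_2=1$, with $0<t<1$. The nonunit eigenvalues are $1\pm t/\sqrt2$ for $\mathscr P_T$ and $1-t^2/2$ for $\hat{\mathscr P}_T$. So the gap around $1$ asserted in Theorem 4.7 there does not hold, and the nonunit eigenvalues in Theorem 4.8 lie below $1$.

## 4. Convergence of GMRES

Throughout this section $\varphi>0$. We apply GMRES to $\mathscr K=\mathscr A\mathscr P^{-1}$, minimizing the residual norm

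$$
\|r\|=\big(r^*H(\mathscr P_D)^{-1}r\big)^{1/2}. \tag{4.1}
$$

For symmetric problems this is the norm minimized by MINRES with $\mathscr P_D$.

Let $\Lambda=\Lambda(\gamma)$ be one of the four sets in Theorem 3.1. Let $\varepsilon_k$ be the supremum of $\|r_k\|/\|r_0\|$ over the corresponding class and all $r_0\ne0$. We say that GMRES *converges uniformly* if $\limsup\varepsilon_k^{1/k}<1$. We say that it *can stagnate* if, for every $k$, some system in the class and some $r_0\ne0$ give $\|r_k\|=\|r_0\|$.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $N$ and $\varphi$.

### 4.1. The worst-case convergence factor

We begin with a connectivity property. Move $(s,d)$ along a segment in $\mathcal T_\gamma$ to $s=(1,\dots,1)$, $d=0$. Since $|\delta|\ge1$, the roots in (3.1) and (3.2) move continuously. Hence:

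**(P)** In the triangular cases, every point of $\Lambda$ is joined to $1$ by a path in $\Lambda$. In the diagonal cases, every point other than $1$ is so joined to one of $(1\pm\sqrt5)/2$.

The choice $s=(1+i\tan\varphi,1,\dots,1)$, $d=0$ gives a nonconstant path, so $\Lambda$ has positive capacity.

For a compact set $E\not\ni0$ of positive capacity, let $G_E$ be the Green function, with pole at infinity, of the unbounded component of $\mathbb C\setminus E$. We set $G_E=0$ elsewhere, and use the same notation when $0\in E$. Enlarging $E$ decreases $G_E$. Let $m_k(E)$ be the minimum of $\max_E|p|$ over polynomials of degree at most $k$ with $p(0)=1$. For $0\notin E$, the Bernstein–Walsh theory [7, 12] gives

$$
m_k(E)\ge e^{-kG_E(0)},\qquad \lim_{k\to\infty}m_k(E)^{1/k}=e^{-G_E(0)}. \tag{4.2}
$$

Since $\Lambda$ is symmetric about the real axis, real polynomials suffice for $E=\Lambda$.

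The next lemma controls nonnormality independently of the dimension.

**Lemma 4.1.** *For each $R_0>0$ there is $C=C(N,\varphi,R_0)$ such that every system in the class satisfies*

$$
\|(\lambda I-\mathscr K)^{-1}\|\le C\operatorname{dist}(\lambda,\Lambda)^{-2N-2},\qquad |\lambda|\le R_0,\ \lambda\notin\Lambda .
$$

*Proof.* After a congruence with $H(\mathscr P_D)^{-1/2}$ we have $H(A)=I$ and $H(\Delta)=I$, and the norm is Euclidean. Then $H(D)\preceq I$, $H(S)\preceq NI$, $\|A^{-1}\|\le1$, and $\|\Delta^{-1}\|\le1$. A sectorial $X$ satisfies $\|X\|\le(1+\tan\varphi)\|H(X)\|$, which bounds $A$, $D$, and $S$. Moreover,

$$
\|A\|^{-2}BB^T\preceq BA^{-1}A^{-T}B^T=H(S-D)\preceq NI,\qquad
(\Delta+U)^{-1}=\sum_{j<N}(-\Delta^{-1}U)^j\Delta^{-1}.
$$

Thus $\mathscr A$, $\mathscr P$, and $\mathscr P^{-1}$ are bounded by $C$.

Given $v=(v_1;\dots;v_N)$, choose unit vectors $e_j$ with $v_j\in\operatorname{span}(e_j)$, and set $V=\operatorname{diag}(e_1,\dots,e_N)$. Then $Z'(\lambda)=V^*Z(\lambda)V$ is the $N\times N$ matrix (2.2) formed from $S'=V^*SV$ and $D'=V^*DV$. The matrices $D'$ and $S'-D'$ are sectorial, and (2.1) holds for $S'$. These are the only properties used in Step I of Theorem 3.1, so all zeros of $\det Z'$ lie in $\Lambda$.

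This determinant has degree $N$ or $2N$. Its leading coefficient is $\pm\prod_jS'_{jj}$, of modulus at least $1$. Since $\operatorname{dist}(\lambda,\Lambda)\le R_0+1$,

$$
\|Z(\lambda)v\|\ge\sigma_{\min}(Z'(\lambda))\|v\|\ge\frac{|\det Z'(\lambda)|}{\|Z'(\lambda)\|^{N-1}}\|v\|\ge C^{-1}\operatorname{dist}(\lambda,\Lambda)^{2N}\|v\| .
$$

Each term in the block inverse of $\mathscr A-\lambda\mathscr P$ contains $Z(\lambda)^{-1}$ at most once and $(1-\lambda)^{-1}$ at most twice. As $1\in\Lambda$ and $(\mathscr K-\lambda I)^{-1}=\mathscr P(\mathscr A-\lambda\mathscr P)^{-1}$, the bound follows. □

**Theorem 4.2.** *For $0<\varphi<\pi/2$ and $0<\gamma\le1$,*

$$
\varepsilon_k\ge e^{-kG_\Lambda(0)}\quad\text{for all }k,\qquad \lim_{k\to\infty}\varepsilon_k^{1/k}=e^{-G_\Lambda(0)} .
$$

*GMRES converges uniformly if $0$ lies in the unbounded component of $\mathbb C\setminus\Lambda$. Otherwise it can stagnate.*

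*Proof.* Let $p$ range over real polynomials of degree at most $k$ with $p(0)=1$. The integral $\int|p|^2d\mu$ is convex in $p$. It is affine and continuous on the weak-* compact set of probability measures $\mu$ on $\Lambda$. By the minimax theorem, some $\mu$ satisfies $\int|p|^2d\mu\ge m_k(\Lambda)^2$ for all $p$. Only finitely many moments are involved, so by Carathéodory's theorem we may take $\mu$ to have masses $\mu_i$ at finitely many points $\lambda_i$.

For each $\lambda_i$, take the complex system from Step II of Theorem 3.1 and a unit eigenvector $y_i$ of its matrix $\mathscr K$. Form the direct sum of these systems, block by block, and let $r_0=\bigoplus_i\sqrt{\mu_i}\,y_i$. The real version of this system belongs to the class, and

$$
\|r_0\|=1,\qquad \|p(\mathscr K)r_0\|^2=\sum_i\mu_i|p(\lambda_i)|^2 .
$$

Hence $\|r_k\|\ge m_k(\Lambda)$. By (4.2) this proves the lower bound, and also stagnation when $G_\Lambda(0)=0$.

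For the upper bound, fix $j$, an optimal real polynomial $p$ for $m_j(\Lambda)$, and $\eta>0$. Choose a contour around $\Lambda$ on which $|p|\le m_j(\Lambda)+\eta$. Cauchy's formula and Lemma 4.1 give $\|p(\mathscr K)^i\|\le C'(m_j(\Lambda)+\eta)^i$, with $C'$ independent of $i$ and of the system. Since $\varepsilon_k$ is nonincreasing,

$$
\limsup_k\varepsilon_k^{1/k}\le(m_j(\Lambda)+\eta)^{1/j}.
$$

Let $\eta\to0$ and then $j\to\infty$. □

### 4.2. Stagnation thresholds

For $z>1$ define

$$
a_l(z)=\frac{z-\cos(2\pi l/N)-\tan\varphi\,|\sin(2\pi l/N)|}{|z-\zeta^l|^2}.
$$

**Theorem 4.3.** *Let $N\ge2$, $0<\varphi<\pi/2$, and $0<\gamma\le1$.*

(a) *GMRES converges uniformly with $\mathscr P_T$, and with $\mathscr P_D$ on the subclass $D=0$.*

(b) *With $\mathscr P_D$ on the full class, it converges uniformly if $\varphi<5\pi/12$. It can stagnate if $\varphi\ge5\pi/12$ and $\gamma\le(\sqrt3-1)/2$.*

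(c) *With $\hat{\mathscr P}_T$, it can stagnate if*

$$
\gamma\sum_la_l(z)+(1-\gamma)N\min_la_l(z)\le0\quad\text{for some }z>1, \tag{4.3}
$$

*and it converges uniformly otherwise. Condition (4.3) never holds if $\varphi\le\pi/N$. It holds for all sufficiently small $\gamma$ if $\varphi>\pi/N$.*

*Proof.* **Step I: the convergent ranges.** We exhibit an *escape path* from $0$ to $\infty$ that, apart from its initial point, avoids even the larger set $\Lambda(0)$. Theorem 4.2 then applies.

For $\mathscr P_T$ take the negative real axis. There the equation $(N-\lambda)s_0-\lambda\sum_{l\ge1}s_l=0$ has positive coefficients, and Lemma 2.3(a) excludes it.

For $\hat{\mathscr P}_T$ with $\varphi\le\pi/N$ take the same path, so that $z>1$. The numbers $1/(z-\zeta^l)$ span the angle under which the polygon with vertices $\zeta^l$ is seen from $z$. For $N=2$ this angle is $0$. For $N\ge3$ it is less than the vertex angle $\pi-2\pi/N\le\pi-2\varphi$. In both cases $q_s(z)\ne0$ by Lemma 2.3(a).

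For $\mathscr P_D$ take $(0,\frac12]$ followed by the ray $\lambda=\frac12+iy$, $y\ge0$. Along this path $t>0$ in (3.5), which settles the case $d=0$. The remaining coefficient $1-\lambda^2$ is positive on the segment and equals $\frac34+y^2-iy$ on the ray. Its argument has modulus at most $\pi/6$, and $\pi/6<\pi-2\varphi$ when $\varphi<5\pi/12$.

**Step II: stagnation with $\mathscr P_D$.** Decoupled constraint blocks can be appended to any example, so assume $N=2$. Let $\lambda=e^{i\theta}$ with $0<\theta<\pi$. The numbers in (3.6) are

$$
c_0=\frac32+\frac i2\cot\frac\theta2,\qquad c_1=\frac{e^{i\theta/2}}{2\cos(\theta/2)} .
$$

Choose $j=0$ if $\theta\le\pi/3$, and $j=1$ otherwise. Then $\arg c_j\ge\pi/6\ge\pi-2\varphi$. Also $|c_j|\ge1/\sqrt3$, so $|c_j|/(1+|c_j|)\ge(\sqrt3-1)/2$. By (3.6), symmetry, and closedness, $\Lambda_D$ contains the whole unit circle. Theorem 4.2 gives stagnation.

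**Step III: the criterion (4.3).** Fix $z>1$. As $s$ varies, the values of $\sum_ls_l/(z-\zeta^l)$ form a compact convex set. It is symmetric about the real axis, as one sees by replacing $s_l$ by $\overline{s_{-l}}$, and it contains a positive number, given by $s=(1,\dots,1)$. It therefore contains $0$ exactly when its least real part is nonpositive.

Minimizing over the $\operatorname{Im}s_l$ gives $\sum_la_l(z)\operatorname{Re}s_l$. Minimizing this over the $\operatorname{Re}s_l$ gives the left side of (4.3). So (4.3) says that $\hat\Lambda_T$ contains a negative number.

If it contains none, the negative axis joins $0$ to $\infty$ outside $\hat\Lambda_T$. If it contains one, (P) gives a path in $\hat\Lambda_T$ from $1$ to that number. This path and its mirror image form a loop with odd winding number about $0$, so $0$ lies in a bounded component. The dichotomy follows from Theorem 4.2.

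Step I shows that (4.3) fails for $\varphi\le\pi/N$. If $\varphi>\pi/N$, then

$$
\lim_{z\to1}a_1(z)=\tfrac12\big(1-\tan\varphi\cot(\pi/N)\big)<0 .
$$

Fixing $z>1$ with $a_1(z)<0$, we obtain (4.3) for all small $\gamma$. □

**Remark 4.4.** The examples in Step II have $D_1\ne0$. With $D_1=0$, as in [1], stagnation with $\mathscr P_D$ still occurs for every $\gamma$ once $\tan\varphi\ge2+\sqrt5$. This is equivalent to $\pi-2\varphi\le\arctan\frac12$.

To see this, decouple the two constraints and let the second be scalar, with $B_2A^{-1}B_2^*=u$ and $D_2=d$. Its eigenvalue equation is $(1+\lambda-\lambda^2)u+(1-\lambda^2)d=0$. At $\lambda=e^{i\theta}\ne\pm1$ the ratio of the coefficients is $1+i/(2\sin\theta)$, so Lemma 2.3(b) provides $u$ and $d$. Now form the direct sum in Theorem 4.2, with equal masses at $k+1$ equally spaced such points. Then $\int|p|^2d\mu\ge|p(0)|^2$.

### 4.3. Sharp iteration counts

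From now on $\varphi$ lies in the convergent range of the table in section 1. Put

$$
\beta=\begin{cases}\pi/2-\pi/N&\text{for }\hat{\mathscr P}_T,\\ 0&\text{otherwise,}\end{cases}
\qquad \omega=\beta+2\varphi\in(0,\pi),\qquad \nu=\frac{\pi}{2(\pi-\omega)} .
$$

This $\nu$ is the exponent in the table. Let $\Lambda'=\Lambda$ in the triangular cases and $\Lambda'=-\Lambda$ in the diagonal cases. We first show that, near the origin, $\Lambda'$ is a corner of half-angle $\omega$ with a tip of size about $\gamma$ removed.

**Lemma 4.5.** *There are $r>0$ and $C_0\ge1$, depending only on $N$ and $\varphi$, such that for $0<|\lambda|\le r$:*

(i) *if $\lambda\in\Lambda'(0)$, then $|\arg\lambda|\le\omega+C_0|\lambda|$;*

(ii) *if $\lambda\in\Lambda'(\gamma)$, then $|\lambda|\ge\gamma/C_0$;*

(iii) *if $|\lambda|\ge C_0\gamma$ and $|\arg\lambda|\le\omega-C_0|\lambda|$, then $\lambda\in\Lambda'(\gamma)$.*

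*Proof.* For $d=0$, the equation defining $\Lambda'$ near $0$ is

$$
s_0=\lambda\sum_{l\ge1}b_l(\lambda)s_l. \tag{4.4}
$$

For $\mathscr P_D$, $\mathscr P_T$, and $\hat{\mathscr P}_T$, respectively, $b_l(\lambda)$ equals

$$
\frac{1+\lambda}{N-\lambda-\lambda^2},\qquad \frac1{N-\lambda},\qquad \frac{1-z}{\lambda(z-\zeta^l)},
$$

where $z=(1-\lambda)^{1/N}$ is the principal root. These functions are analytic and nonzero near $0$. In the last case $b_l(0)=1/(N(1-\zeta^l))$ has argument $\pi/2-\pi l/N$. In every case $|\arg b_l(0)|\le\beta$, $\arg b_1(0)=\beta$, and $b_{N-1}(0)=\overline{b_1(0)}$. We choose $r$ small and then $C_0$ large.

(i) Suppose $|\arg(-\lambda)|<\pi-\omega-C_0|\lambda|$. By Lemma 2.3(a), it suffices to show that the arguments of the coefficients $1$ and $-\lambda b_l(\lambda)$ differ pairwise by less than $\pi-2\varphi$.

Each $-\lambda b_l(\lambda)$ has argument of modulus less than $\pi-\omega+\beta=\pi-2\varphi$. Two of these arguments differ by at most $2\beta+O(|\lambda|)$. This is less than $\pi-2\varphi$, except for $\hat{\mathscr P}_T$ with $\varphi=\pi/N$.

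In that case $\omega>\pi/2$, so $\operatorname{Re}\lambda<0$ and $|z|>1$. The largest difference is the angle under which $[\zeta^{-1},\zeta]$ is seen from $z$. Since $z$ is near $1$ and outside the unit circle, this angle is less than the inscribed angle $\pi-2\pi/N=\pi-2\varphi$.

For $\mathscr P_D$ with $d\ne0$, use (3.5). It is (4.4) in the variables $u_l$, with an extra term $(1+O(|\lambda|))d$ on the left. The same argument applies after increasing $C_0$.

(ii) The parameters are bounded on $\mathcal T_0$. Hence (3.1) or (4.4) gives $\gamma\le|s_0|=O(|\lambda|)$.

(iii) Take $\sigma_l=(1+i\tan\alpha)p_l$ for $l\ge1$, where $|\alpha|\le\varphi$ and $(p_l)$ is a probability vector supported on $\{1,N-1\}$. The number $f=\sum_lb_l(0)\sigma_l$ satisfies $|f|\ge\operatorname{Re}b_1(0)>0$. Its argument can be any value in $[-\beta-\varphi,\beta+\varphi]$. Choose

$$
\arg f=-\frac{\beta+\varphi}{\omega}\arg\lambda,\qquad\text{so that}\qquad
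|\arg(\lambda f)|=\frac\varphi\omega|\arg\lambda|\le\varphi-\frac{C_0\varphi}{\omega}|\lambda| .
$$

Set $d=0$ and $s_l=\sigma_l+\gamma$ for $l\ge1$, and define $s_0$ by (4.4). Since $\gamma\le|\lambda|$, we have $s_0=\lambda f\,(1+O(|\lambda|))$. For large $C_0$ it follows that $s_0\in\Omega$ and $\operatorname{Re}s_0\ge c|\lambda|\ge\gamma$. Also $\operatorname{Re}\delta=1/N+O(|\lambda|)\le1$. Dividing $s$ by $\operatorname{Re}\delta$ gives a point of $\mathcal T_\gamma$ that satisfies (4.4). □

That a corner of a spectral set produces a power law is a known principle; see [7] for the potential theory and [5] for recent complexity bounds of this kind. We give a full proof because the estimate must be uniform in $\gamma$ and must allow for nonnormality.

**Theorem 4.6.** *Fix $N\ge2$ and $\varphi>0$ in the convergent range. There are positive $c,C,q,\gamma_0$, depending only on $N$ and $\varphi$, such that*

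$$
\exp(-Ck\gamma^\nu)\le\varepsilon_k\le C\gamma^{-q}\exp(-ck\gamma^\nu)
$$

*for all $k$ and all $0<\gamma\le\gamma_0$. In particular, for $0<\tau\le\gamma$, the least $k$ with $\varepsilon_k\le\tau$ is $\Theta(\gamma^{-\nu}\log(1/\tau))$.*

*Proof.* Replacing $\mathscr K$ by $-\mathscr K$ does not change the GMRES residuals. We do so in the diagonal cases and work with $\Lambda'$, reflecting the escape path as well.

**Step I: the lower bound.** For a small fixed $\rho>0$, consider the lens

$$
L=\{\xi:\ |\arg\xi|\le\omega,\ |\xi|\le\rho\sin(\omega-|\arg\xi|)\},
$$

with vertices $0$ and $b=\rho\sin\omega$. Let $t=C_0\gamma/\sin\omega$. We claim that $t+L\subset\Lambda'(\gamma)$ for small $\gamma$.

For $\lambda=t+\xi$ with $\xi\in L$ we have

$$
C_0\gamma=t\sin\omega\le|\lambda|\le t+\rho\le r,\qquad |\arg\lambda|\le|\arg\xi| .
$$

If $|\xi|\le t\sin(\omega/2)$, then $|\arg\lambda|\le\omega/2$ and $C_0|\lambda|\le2C_0t\le\omega/2$. Otherwise, for $\rho$ small enough,

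$$
C_0|\lambda|\le C_0\Big(1+\frac1{\sin(\omega/2)}\Big)\rho\,(\omega-|\arg\xi|)\le\omega-|\arg\lambda| .
$$

In both cases Lemma 4.5(iii) proves the claim.

The map $\xi\mapsto(\xi/(\xi-b))^\nu$ sends the exterior of $L$ conformally onto the right half-plane, with $\infty\mapsto1$. Hence, with $w=t/(t+b)$,

$$
G_{\Lambda'}(0)\le G_L(-t)=\log\frac{1+w^\nu}{1-w^\nu}\le C\gamma^\nu .
$$

Theorem 4.2 gives the lower bound.

**Step II: a connected enclosure.** In the triangular cases let $E_\gamma=\Lambda(\gamma)$. In the diagonal cases let $E_\gamma=-(\Lambda(\gamma)\cup J)$, where $J$ consists of the segment $[1,(1+\sqrt5)/2]$ and the lower semicircle with endpoints $(1\pm\sqrt5)/2$. By (P), $E_\gamma$ is connected. The set $J$ avoids both the origin and the escape path.

On the sector $|\arg\eta|\le\pi-\omega$, $0<|\eta|\le r_1$, put $\chi(\eta)=-\eta e^{-\sqrt\eta}$. For small fixed $r_1$,

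$$
|\arg(-\chi(\eta))|\le\pi-\omega-|\eta|^{1/2}\sin\frac{\pi-\omega}2<\pi-\omega-C_0|\chi(\eta)| .
$$

By Lemma 4.5(i), the image of $\chi$ avoids $E_0$. It is connected and meets the escape path. So $G_{E_0}\circ\chi$ is positive and harmonic, and it is at least $c$ on the arc $|\eta|=r_1$.

The function $\operatorname{Re}\eta^\nu$ vanishes on the sides of the sector. The maximum principle therefore gives $G_{E_0}(\chi(\eta))\ge c\operatorname{Re}\eta^\nu$. In particular, $G_{E_0}(-x)\ge cx^\nu$ for small $x>0$.

By Lemma 4.5(ii), $G_{E_\gamma}$ is positive and harmonic in $|\lambda|<\gamma/C_0$. Harnack's inequality yields

$$
G_{E_\gamma}(0)\ge\tfrac13\,G_{E_0}\big(-\gamma/(2C_0)\big)\ge2h,\qquad h=c\gamma^\nu\le1 .
$$

**Step III: the upper bound.** Let $g(w)=\kappa w+O(1)$, with $\kappa>0$, map $|w|>1$ conformally onto the unbounded component of $\mathbb C\setminus E_\gamma$. Let $\Phi=g^{-1}$, so that $|\Phi(0)|\ge e^{2h}$. The capacity $\kappa$ lies between two positive constants, because $t+L\subset E_\gamma\subset E_0$. Löwner's distortion theorem [10] states that

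$$
\kappa(1-|w|^{-2})\le|g'(w)|\le\kappa(1-|w|^{-2})^{-1}.
$$

Hence the curve $\Gamma=g(\{|w|=e^h\})$ has length at most $C/h$. It lies in the fixed bounded set $\{G_{E_0}\le1\}$.

An open disk of radius $h$ centered on $|w|=e^h$ lies in $|w|>1$ and omits $\Phi(0)$. By Koebe's one-quarter theorem, its image contains the disk of radius $h|g'(w)|/4\ge ch^2$ about $g(w)$. So $\Gamma$ has distance at least $ch^2$ from $E_\gamma\cup\{0\}$.

Let $F_k$ be the Faber polynomial, that is, the polynomial part of $\Phi^k$ at infinity. The spectrum of $\mathscr K$ lies inside $\Gamma$ and $0$ lies outside, so

$$
F_k(\mathscr K)=\frac1{2\pi i}\int_\Gamma\Phi(\lambda)^k(\lambda I-\mathscr K)^{-1}d\lambda,\qquad
F_k(0)-\Phi(0)^k=\frac1{2\pi i}\int_\Gamma\frac{\Phi(\lambda)^k}{\lambda}\,d\lambda .
$$

By Lemma 4.1, both expressions are bounded in norm by $Me^{kh}$, where $M=Ch^{-4N-5}$.

If $e^{kh}\ge2M$, then $|F_k(0)|\ge e^{2kh}/2$. The polynomial $p=F_k/F_k(0)$ then satisfies $p(0)=1$ and $\|p(\mathscr K)\|\le2Me^{-kh}$. Since $\mathscr K$ is real, taking real parts of the coefficients preserves both properties. Thus $\varepsilon_k\le2Me^{-kh}$. If $e^{kh}<2M$, the same bound follows from $\varepsilon_k\le1$.

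This is the upper bound, with $q=(4N+5)\nu$. The iteration count follows because $\log(1/\gamma)\le\log(1/\tau)$. □

## 5. Conclusions

The eigenvalue theorems of [1] extend to sectorial blocks and to any number of constraints, with exact regions in place of enclosures. For double saddle point systems, the intervals $(-1,0)$ and $[1,2)$ for $\mathscr P_D$ become two lenses. These first meet at $\varphi=5\pi/12$, which is the stagnation threshold for general stabilization blocks and small $\gamma$.

Both triangular preconditioners converge uniformly when $N=2$. For small $\gamma$, their worst-case iteration count grows faster than $1/\gamma$ once $\varphi>\pi/4$. For $N\ge3$, retaining the coupling blocks raises the exponent, and it permits stagnation for small $\gamma$ when $\varphi>\pi/N$.

These are worst-case statements, and a particular discretization may behave much better. We have not treated inexact block solves or tracked how the constants in Theorem 4.6 depend on $N$ and $\varphi$.
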